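# The Exact Algorithmic Error of Polynomial Support Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

We find the exact asymptotics of the algorithmic (approximation) error of the support vector machine (SVM) of polynomial degree $k$. The error is asymptotic to $A/(2k)$ for two Gaussian classes with arbitrary covariances, and to $A/k^2$ for smooth positive densities on a symmetric convex body. In both cases $A$ is an explicit integral over the Bayes boundary. Across this boundary the optimal polynomials have a universal profile, which is Vaaler's extremal function from Fourier analysis. We use the sharp constant to scale degree with sample size $n$. For Gaussians with a common covariance, the risk of the empirical minimizer has a threshold at $k=\ln n$. Below it the risk is asymptotically optimal, and above it, up to a power of $n$, the risk diverges.

## 1. Introduction

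Kon (2012) grades SVM algorithms by their ranges, the spaces $P_k$ of polynomials of degree at most $k$ on $\mathbb R^d$. He divides their excess hinge risk into an information error, due to sampling, and an algorithmic error $e_{\rm alg}(k)$, due to the restriction to $P_k$. He then asks how $k$ should grow with the number $n$ of examples. His model problem has two Gaussian classes, for which the best separating surface is a quadric.

We ask what the algorithmic error of this model problem is. It does not vanish at $k=2$, since the hinge risk is minimized by the *sign* of a quadratic. Nor does the factorial bound in Kon's Section 6.3 apply, since it assumes a smooth minimizer. We compute the error both for Gaussians and for compactly supported densities, and derive the resulting scaling of $k$ with $n$.

### 1.1 Algorithmic error of polynomial families

Let $w$ be the difference of the two weighted class densities, and $\Gamma$ the regular part of the surface $w=0$. We show (Theorem 5.5) that

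$$e_{\rm alg}(k)=\frac{1}{\sigma^2}\left(\frac{2\pi^2}{3}\int_\Gamma b^2\,|\nabla w|\,dS+o(1)\right).$$

Here $\sigma=\sqrt{2k}$ for Gaussians, $\sigma=k$ on a symmetric convex body, and $b$ is an explicit norm of the unit normal to $\Gamma$. We also identify the limiting shape of all asymptotically optimal polynomials, and show that their excess misclassification probability is of smaller order than their excess hinge risk (Theorem 5.6).

The closest earlier results are upper bounds. Zhou and Jetter (2006) bound the approximation error of polynomial kernel SVM using Durrmeyer operators. Zeng, Wu, Lin and Zhou (2019) prove classification rates under noise conditions for the unregularized algorithm studied here. Steinwart and Scovel (2007) bound hinge errors for Gaussian kernels by smoothing the Bayes rule. We borrow their device for a remainder term; by itself it gives an upper bound of order $\sigma^{-2}$, without the sharp constant. Under Gaussian measure, $L^1$ polynomial approximation of sets has been bounded in terms of surface area (Klivans, O'Donnell and Servedio, 2008; Pesenti, Slot and Wiedmer, 2026). We know of no earlier matching lower bound, sharp constant or limiting profile for the polynomial SVM.

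The reduction of polynomial extremal problems to problems for entire functions goes back to Bernstein; see Ganzburg (2008) and Gorbachev (2026). The function $H$ below, and the use of Poisson summation to prove extremality, come from the Beurling–Selberg theory in Vaaler (1985).

### 1.2 Scaling of information and algorithmic complexities

Dimension counting suggests that any $k=o(n^{1/d})$ is admissible (Kon, 2012, Section 6.3). For Gaussian classes we show that the hinge risk already diverges at $k=(1+\eta)\ln n$. For equal covariances this location is exact (Theorem 6.1).

For least squares there are related sufficient conditions for stability (Cohen, Davenport and Leviatan, 2013; Hampton and Doostan, 2015), and our argument below the threshold is of that kind. The divergence comes from the sharp constant. Above the threshold, the empirical minimizer does better near $\Gamma$ than any polynomial of bounded risk can.

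## 2. Notation and definitions

### 2.1 Risk and error

Let $\rho$ be a distribution on $X\times\{\pm1\}$, where $X\subset\mathbb R^d$. Let $f_1,f_2$ be its densities on $y=1$ and $y=-1$, so that they include the class probabilities. Put

$$w=f_1-f_2,\qquad m=\min(f_1,f_2),\qquad g_0=\operatorname{sgn}w .$$

The risk is $R(g)=E_\rho L(g(x),y)$, with $L(g,y)=(1-yg)_+$. Let $\bar g$ denote $g$ clipped to $[-1,1]$. Then

$$L(g,y)=1-y\bar g+(-yg-1)_+ .\tag{2.1}$$

Hence $R(g)-R(g_0)=\mathcal E(g)\equiv\mathcal E(g;X)$, where

$$\mathcal E(g;U)=\int_U\Big[(|w|-w\bar g)+(-g-1)_+f_1+(g-1)_+f_2\Big]dx .\tag{2.2}$$

All three terms are non-negative. Also $R(g)\ge\int|g|m$, so $R$ has a minimizer $g_k$ in $P_k$. The *algorithmic error* is $e_{\rm alg}(k)=\mathcal E(g_k)$. It bounds from below the error of every algorithm with range in $P_k$.

### 2.2 The two models

Each model carries a scale $\sigma$ and a norm $\|\cdot\|_x$ at each interior point $x$.

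**Gaussian model:** Here $X=\mathbb R^d$ and $f_i=\beta_iN(\mu_i,\Sigma_i)$, with $\beta_i>0$ and $\Sigma_i$ positive definite. Set

$$\sigma=\sqrt{2k},\qquad \|v\|_x=\|v\|=\max_{i=1,2}\,(v^T\Sigma_i^{-1}v)^{1/2}.$$

Thus $-\ln m(x)=\|x\|^2/2+O(1+|x|)$. We write $\Lambda=\ln(f_1/f_2)\in P_2$.

**Compact model:** Here $X=-X$ is a convex body with polar $X^\circ$. The $f_i$ are restrictions of functions in $C_c^\infty(\mathbb R^d)$ and are positive on $X$. We assume that $\{w=0\}\cap\partial X$ has surface measure zero. Set

$$\sigma=k,\qquad \|v\|_x=\max_{\ell\in X^\circ}\frac{|\ell\cdot v|}{\sqrt{1-(\ell\cdot x)^2}} .$$

This is the metric of Baran (1992).

**The boundary constant:** Let $\|\cdot\|_x^*$ be the dual norm. Define

$$\Gamma=\{x\in\operatorname{int}X:\ w=0,\ \nabla w\ne0\},\qquad \nu=\frac{\nabla w}{|\nabla w|},\qquad b(x)=\|\nu(x)\|_x^*,$$

$$A(U)=\frac{2\pi^2}3\int_{\Gamma\cap U}b^2|\nabla w|\,dS,\qquad A=A(X).\tag{2.3}$$

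For $d=1$, $dS$ is counting measure. The set $w=0$ may have singular points. Since $b$ is bounded, $A$ is finite by (5.1) below. In the Gaussian model, $A>0$ exactly when $w$ changes sign.

Throughout, $d$ and $\rho$ are fixed. Constants $c,C>0$ do not depend on $k$ or $n$, and $O(k^{-\infty})$ means $O(k^{-N})$ for every $N$.

## 3. An extremal problem in one dimension

Let $\mathcal B$ be the set of entire functions which are real on $\mathbb R$ and satisfy $|F(z)|\le e^{2\pi|\operatorname{Im}z|}$. It is compact under locally uniform convergence. Define

$$I(F)=\int_{\mathbb R}\big(|t|-tF(t)\big)dt,\qquad H(z)=\frac{\sin^2\pi z}{\pi^2}\Big(\sum_{j\ne0}\frac{\operatorname{sgn}j}{(z-j)^2}+\frac2z\Big).$$

Vaaler's function $H$ is odd and of exponential type $2\pi$, with $H'(0)=2$. From $\sum_j(t-j)^{-2}=\pi^2/\sin^2\pi t$ we get

$$1-H(t)=\frac{\sin^2\pi t}{\pi^2}\sum_{j\ge0}\Big(\frac1{t+j}-\frac1{t+j+1}\Big)^2\qquad(t>0).$$

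The sum is at most $t^{-2}$, and is $O(t^{-3})$ at infinity. Thus $0<H\le1$ on $(0,\infty)$, and $H\in\mathcal B$ by the Phragmén–Lindelöf theorem.

**Lemma 3.1:** *For $F\in\mathcal B$ we have $I(F)\ge1/6$, with equality exactly when $F=H$.*

**Proof:** We may assume that $u=|t|-tF\ge0$ is integrable. Take Fourier transforms with kernel $e^{-2\pi i\xi t}$. The transform of $tF$ is supported in $[-1,1]$, so the continuous function $\widehat u$ equals $-1/(2\pi^2\xi^2)$ for $|\xi|\ge1$. Comparing Fourier coefficients gives

$$\sum_{j\in\mathbb Z}u(t+j)=I(F)-\tfrac16+t(1-t)\quad\text{for a.e. }t\in[0,1].$$

The left side is non-negative, so $I(F)\ge1/6$. For $F=H$ it is continuous and vanishes at $0$, so $I(H)=1/6$.

If $I(F)=1/6$, then $u$ vanishes on $\mathbb Z$. Since $|F|,|H|\le1$ on $\mathbb R$, the function $F-H$ has a double zero at each non-zero integer. Thus $z^2(F-H)/\sin^2\pi z$ is entire. It is $O(N^2)$ on the squares $\max(|\operatorname{Re}z|,|\operatorname{Im}z|)=N+\frac12$, so it is a polynomial. Integrability of $t(F-H)$ forces this polynomial to vanish. □

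Let $D_T(F)=\int_{-T}^T|\bar F-H|\,dt\le4T$. Since $I$ is lower semicontinuous on the compact set $\mathcal B$, for all $T,\eta>0$ there is a $\gamma>0$ such that

$$I(F)-\gamma D_T(F)\ge\tfrac16-\gamma\eta\qquad(F\in\mathcal B).\tag{3.1}$$

This also holds with $\gamma=0$.

**Lemma 3.2:** *Let $G_k$ be entire and real on $\mathbb R$, and let $r_k\to\infty$. Suppose that*

$$\ln|G_k(z)|\le2\pi|\operatorname{Im}z|+o(r_k)\ \text{ uniformly on }|z|\le r_k,\qquad\int_{-r_k}^{r_k}(|G_k|-1)_+dt\to0 .$$

*Then a subsequence converges locally uniformly to an element of $\mathcal B$.*

**Proof:** Let $u_k$ be the Poisson extension to both half planes of $1_{[-r_k,r_k]}\ln^+|G_k|$. Its integral over a horizontal line tends to zero, uniformly in the line. In either half of the disc $|z|<r_k$, the circular arc has harmonic measure $O(|z|/r_k)$ at $z$. The maximum principle therefore gives

$$\ln|G_k(z)|\le2\pi|\operatorname{Im}z|+u_k(z)+o(1)|z| .$$

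Average over a disc of fixed radius $r$ about $z$. By subharmonicity, $\ln|G_k(z)|\le2\pi(|\operatorname{Im}z|+r)+o(1)$ locally uniformly. Apply Montel's theorem and let $r\to0$. □

## 4. SVM: Lower bounds on algorithmic error

### 4.1 Growth of polynomials with bounded risk

On a convex body $B$, Markov's inequality gives the standard bound

$$\sup_B|g|\le \frac{Ck^{2d}}{\operatorname{vol}B}\int_B|g|\qquad(g\in P_k),\tag{4.1}$$

where $C$ is unchanged by translations and dilations of $B$. In both models it follows that

$$\sup_X|g|m\le Ck^{3d}R(g)\qquad(g\in P_k).\tag{4.2}$$

This is immediate in the compact model. In the Gaussian model, Chebyshev's bound $|g(x)|\le(2|x|)^k\sup_{|x'|\le1}|g|$, valid for $|x|\ge1$, shows that $|g|m$ is largest at a point with $|x|\le Ck$. On the ball of radius $1/k$ about that point, $m$ varies by a bounded factor. Applying (4.1) on this ball gives (4.2).

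The next lemma is a weighted Bernstein–Walsh inequality (see Saff and Totik, 1997).

**Lemma 4.1:** *Let $p$ be a polynomial of degree at most $k$ with $|p(t)|\le e^{t^2/2}$ on $\mathbb R$, and let $\sigma=\sqrt{2k}$. Then, for real $s,t$,*

$$\ln|p(t+is)|\le \tfrac12t^2+\sigma|s|\quad(|t|\le\sigma),\qquad \ln|p(t)|\le\tfrac12t^2-\tfrac12(|t|-\sigma)^2\quad(|t|\ge\sigma).$$

**Proof:** Let $\Psi(z)=\operatorname{Re}\big(z^2/2-\int_\sigma^z\sqrt{\zeta^2-\sigma^2}\,d\zeta\big)$, with the root asymptotic to $\zeta$. This function is harmonic off $[-\sigma,\sigma]$, equals $t^2/2$ on that interval, and is $k\ln|z|+O(1)$ at infinity. Hence $\ln|p|\le\Psi$. The first bound follows from $|\nabla\Psi|=|z-\sqrt{z^2-\sigma^2}|\le\sigma$. The second follows from $\sqrt{\zeta^2-\sigma^2}\ge\zeta-\sigma$ for $\zeta\ge\sigma$. □

**Lemma 4.2:** *Let $p_k\in P_k$ have bounded risks. Fix $x\in\operatorname{int}X$ and $v$ with $\|v\|_x<2\pi$. Then*

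$$\ln|p_k(x+zv/\sigma)|\le2\pi|\operatorname{Im}z|+O(\ln k)\qquad(|z|\le\sqrt\sigma).$$

**Proof:** In the Gaussian model, (4.2) gives $|p_k(x+tv/2\pi)|\le Ck^{3d}e^{t^2/2}$ on $\mathbb R$, and Lemma 4.1 applies.

In the compact model we use the formula for the extremal function of a symmetric convex body (Lundin, 1985; Baran, 1992). It implies that for $p\in P_k$ and $\zeta\in\mathbb C^d$,

$$\ln|p(\zeta)|\le\ln\sup_X|p|+k\max_{\ell\in X^\circ}|\operatorname{Im}\arccos(\ell\cdot\zeta)| .$$

At $\zeta=x+zv/k$ the last term is at most $(\|v\|_x+o(1))|\operatorname{Im}z|$, and (4.2) bounds the first. □

### 4.2 A local lower bound

**Proposition 4.3:** *Let $p_k\in P_k$ have bounded risks, along any sequence $k\to\infty$. Then for every relatively open $U\subset X$,*

$$\liminf\sigma^2\mathcal E(p_k;U)\ge A(U).$$

**Proof:** Fix $\epsilon\in(0,1)$ and a relatively open $\Gamma_0\Subset\Gamma\cap U$. The minimum of $\|v\|_x$ subject to $v\cdot\nu=1$ is $1/b(x)$. By a partition of unity there is a smooth field $v$ on $\Gamma$ with $v\cdot\nu=1$ and $\|v\|_x<(1+\epsilon)/b$. Define

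$$h=\frac{2\pi b}{1+\epsilon},\qquad G_{k,x}(z)=p_k\Big(x+\frac{z\,h(x)v(x)}\sigma\Big),\qquad d\omega=h^2|\nabla w|\,dS .$$

For small $|\tau|$, the map $(x,\tau)\mapsto x+\tau v(x)$ is injective over $\Gamma_0$, with Jacobian $1+O(\tau)$. Also $w(x+\tau v)=|\nabla w(x)|\,\tau(1+O(\tau))$. Substituting $\tau=th/\sigma$ in (2.2) gives

$$\sigma^2\mathcal E(p_k;U)\ge(1-o(1))\int_{\Gamma_0}I_k\,d\omega,\tag{4.3}$$

where

$$I_k(x)=\int_{|t|\le\sqrt\sigma}\Big[|t|-t\bar G_{k,x}(t)+c\sigma\big(|G_{k,x}(t)|-1\big)_+\Big]dt .$$

Fix $x$. Along any subsequence on which $I_k(x)$ is bounded, Lemmas 4.2 and 3.2 give a further subsequence with $G_{k,x}\to F\in\mathcal B$. Along it, $\liminf I_k(x)\ge I(F)$ and $D_T(G_{k,x})\to D_T(F)$. So for $T,\eta,\gamma$ as in (3.1),

$$\liminf\big(I_k(x)-\gamma D_T(G_{k,x})\big)\ge\tfrac16-\gamma\eta .$$

By Fatou's lemma,

$$\liminf\int_{\Gamma_0}\big(I_k-\gamma D_T(G_{k,x})\big)d\omega\ge(1-6\gamma\eta)\frac{A(\Gamma_0)}{(1+\epsilon)^2}.\tag{4.4}$$

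Take $\gamma=0$, and let $\epsilon\to0$ and $\Gamma_0\uparrow\Gamma\cap U$. □

## 5. SVM: The exact algorithmic error

### 5.1 Decision functions with bounded frequencies

Fix a radial Schwartz function $J\ge0$ of integral one whose frequencies lie in $\|\xi\|_0^*\le1/6$. From now on frequencies refer to the waves $e^{i\xi\cdot x}$. Put $J_\lambda(x)=\lambda^dJ(\lambda x)$ and $c_J=\int x_1^2J$.

**Lemma 5.1:** *For a real Schwartz function $u$,*

$$\lim_{\lambda\to\infty}\lambda^2\int\operatorname{sgn}(u)\,(u-u*J_\lambda)\,dx=c_J\int_{\{u=0,\nabla u\ne0\}}|\nabla u|\,dS .$$

**Proof:** Since $\lambda^2(u-u*J_\lambda)\to-\frac12c_J\Delta u$ in $L^1$, it suffices to check the following form of Kato's identity:

$$-\int\operatorname{sgn}(u)\,\Delta u\,dx=2\int_{\{u=0,\nabla u\ne0\}}|\nabla u|\,dS .\tag{5.1}$$

Let $\zeta$ be smooth and non-decreasing, equal to $0$ near $0$ and to $1$ on $[1,\infty)$. The field $V_\eta=\zeta(|\nabla u|/\eta)\nabla u$ has compact support in $\{\nabla u\ne0\}$. By the divergence theorem,

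$$-\int\operatorname{sgn}(u)\operatorname{div}V_\eta\,dx=2\int_{\{u=0\}}|V_\eta|\,dS.$$

Now $|\operatorname{div}V_\eta|\le C|D^2u|$. Moreover $\operatorname{div}V_\eta\to\Delta u$ a.e., because $D^2u=0$ a.e. on $\{\nabla u=0\}$. Let $\eta\to0$. □

**Lemma 5.2:** *Given $0<\epsilon<1/8$, there is a compact $\Gamma_0\subset\Gamma$ with the following property. For each $\delta>0$ there are points $x_1,\dots,x_N\in\Gamma_0$ and real functions $F_0,\dots,F_N$, the functions depending on $\lambda\to\infty$, such that:*

1. *$F=\sum F_j$ satisfies $|F|\le1$ on $X$, and $\limsup\lambda^2\mathcal E(F)\le A_\epsilon\equiv(1-4\epsilon)^{-2}A+\epsilon$.*
2. *For $j\ge1$, $F_j$ is supported in $|x-x_j|\le\delta$.*
3. *$F_j=\int e^{i\xi\cdot x}d\alpha_j(\xi)+O(\lambda^{-\infty})$ uniformly, where $\alpha_j$ has total variation at most $\lambda^C$. The support of $\alpha_j$ lies in $\|\xi\|_{x_j}^*\le(1-\epsilon)\lambda$ for $j\ge1$, and in $\|\xi\|_0^*\le\lambda/3$ for $j=0$.*

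**Proof:** Regard $w$ as a Schwartz function on $\mathbb R^d$, with regular zero set $Z$. In the Gaussian model let $\psi=1$. In the compact model let $0\le\psi\le1$ be smooth, equal to $1$ on $X$, and supported near $X$. We can choose $\psi$ and $\Gamma_0$ so that $c_J\int_{Z\setminus\Gamma_0}\psi|\nabla w|\,dS\le\epsilon$.

Cover $\Gamma_0$ by balls $B_j\Subset\operatorname{int}X$ with centers $x_j\in\Gamma_0$ and radii at most $\delta$. Put $c_j=(1-3\epsilon)/\|\nabla w(x_j)\|_{x_j}^*$. We take the balls so small that

$$c_j\|\nabla w(x)\|_{x_j}^*\le1-2\epsilon,\qquad c_j\|\nabla w(x)\|_x^*\ge1-4\epsilon\qquad(x\in B_j).$$

Choose non-negative $\chi_j\in C_c^\infty(B_j)$ whose sum is at most $1$ everywhere and equals $1$ on $\Gamma_0$. Set $\theta=\psi(1-\sum\chi_j)$, and

$$F_j=\chi_j\,H(\lambda c_jw/2\pi),\qquad F_0=\theta\cdot\big((g_01_{|x|\le\lambda})*J_\lambda\big).$$

Then $|F|\le1$ and (2) holds. By the coarea formula and $I(H)=1/6$,

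$$\lambda^2\int(\chi_j|w|-wF_j)\to\frac{2\pi^2}{3c_j^2}\int_\Gamma\frac{\chi_j\,dS}{|\nabla w|}\le\frac{2\pi^2}{3(1-4\epsilon)^2}\int_\Gamma\chi_jb^2|\nabla w|\,dS .$$

With $u=\theta w$, we also have

$$\int(\theta|w|-wF_0)=\int g_0\,(u-u*J_\lambda)+O(\lambda^{-\infty}).$$

Replacing $g_0$ by $\operatorname{sgn}u$ changes this by $o(\lambda^{-2})$, since $\Delta u=0$ a.e. on $\{u=0\}$. By Lemma 5.1 the integral is therefore at most $(\epsilon+o(1))\lambda^{-2}$. Its integrand is non-negative, so the same bound holds over $X$. Summing proves (1).

For $j=0$, (3) holds because $\theta$ is a constant plus a function in $C_c^\infty$. Now let $j\ge1$. The Paley–Wiener theorem applied to $H(t)/t\in L^2$ gives $H(t/2\pi)=t\int_{-1}^1e^{i\tau t}a(\tau)d\tau$ with $a\in L^2$. Thus

$$\int F_je^{-i\xi\cdot x}dx=\lambda c_j\int_{-1}^1a(\tau)\int w\chi_j\,e^{i(\tau\lambda c_jw-\xi\cdot x)}dx\,d\tau .$$

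If $\|\xi\|_{x_j}^*>(1-\epsilon)\lambda$, the gradient of the phase has dual norm at least $\epsilon\|\xi\|_{x_j}^*$. Repeated integration by parts shows that the integral is then $O(|\xi|^{-\infty})$. Fourier inversion gives (3). □

### 5.2 Passage to polynomials

**Lemma 5.3:** *In the compact model, let $\lambda=k$, and let $\delta$ be sufficiently small in terms of $\epsilon$ and $\Gamma_0$. Then $F$ is within $O(k^{-\infty})$ of $P_k$, uniformly on $X$.*

**Proof:** The frequencies of $\alpha_0$ satisfy $|\xi\cdot x|\le k/3$ on $X$. Taylor polynomials approximate these waves to within $(e/3)^k$.

For $j\ge1$, the dual unit ball at $x_j$ is the convex hull of the vectors $\ell/\sqrt{1-(\ell\cdot x_j)^2}$ with $\ell\in X^\circ$. By Carathéodory's theorem, each frequency of $\alpha_j$ can be written as $\xi=\sum_{r=0}^d\tau_r\ell_r$, where $\ell_r\in X^\circ$, $\tau_r\ge0$, and

$$\sum_r\tau_r\sqrt{1-t_r^2}\le(1-\epsilon)k,\qquad t_r=\ell_r\cdot x_j .$$

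Since $\Gamma_0$ is compact, $|t_r|\le1-c$ and $\tau_r\le Ck$.

Multiply $e^{i\tau_rt}$ by a smooth cutoff of width $O(\delta)$ about $t_r$, equal to $1$ at $t=\ell_r\cdot x$ whenever $|x-x_j|\le2\delta$. Put $t=\cos\vartheta$. On the support of the cutoff, the phase has $\vartheta$-derivative at most $\tau_r\sqrt{1-t_r^2}+C\delta k$ in absolute value. Integration by parts shows that, for small $\delta$, the Chebyshev series truncated at degree $\tau_r\sqrt{1-t_r^2}+\epsilon k/(d+2)$ has error $O(k^{-\infty})$, uniformly in $\xi$.

Let $\tilde\chi$ be smooth, equal to $1$ on $|x-x_j|\le\delta$, and supported in $|x-x_j|\le2\delta$. By Jackson's theorem it is within $O(k^{-\infty})$ of a polynomial of degree at most $\epsilon k/(d+2)$. The product of these $d+2$ polynomials has degree at most $k$, and approximates $\tilde\chi e^{i\xi\cdot x}$ on $X$ to within $O(k^{-\infty})$. Now integrate against $\alpha_j$, use $F_j=\tilde\chi F_j$, and take real parts. □

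The Gaussian model needs a further idea. At the optimal frequency the approximating polynomials can be nearly as large as $1/m$, which is too large for the heavier class. We add a correction which makes them large only with the correct sign. The parameter $a$ in the next lemma is needed in Section 6.

**Lemma 5.4:** *In the Gaussian model, fix $0<a\le1$ and $0<\kappa<(a+a^{-1})/2$. Let $F=\operatorname{Re}\int e^{i\xi\cdot x}d\alpha$, where $\alpha$ is supported in $\|\xi\|^*\le\kappa\sigma$ and has total variation $M\le k^C$. Then there are $g\in P_k$ and $Q\ge0$, with $E_\rho Q=O(k^{-\infty})$, such that*

$$L(g(x),y)\le L(F(x),y)+Q(x,y).$$

*For $a=1$ this holds everywhere. For $a<1$ it holds outside $\mathcal T_a=\{\|x\|>a\sigma,\ y\Lambda(x)\le1\}$.*

**Proof:** Choose $q<1$ with $\kappa<q^2(a+a^{-1})/2$. We use two approximations in one variable.

(i) If $|\tau|\le q\sqrt{2N}$, then $e^{i\tau t}$ is within $Ce^{-cN}e^{t^2/2}$ of a polynomial of degree $N$, on all of $\mathbb R$. To see this, use the Hermite expansion

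$$e^{i\tau t}=e^{-\tau^2/4}\sum_j\frac{(i\tau/2)^j}{j!}\mathsf H_j(t)$$

and the bound $|\mathsf H_j(t)|\le\sqrt{2^jj!}\,e^{t^2/2}$ (Indritz, 1961). With $s=\tau^2/2\le q^2N$, the $j$-th term is at most $(e^{-s}s^j/j!)^{1/2}e^{t^2/2}$. The terms with $j\ge N$ therefore sum to at most $(1-q)^{-1}(q^2e^{1-q^2})^{N/2}e^{t^2/2}$.

(ii) If $|\tau|T\le qN$, then $e^{i\tau t}$ is within $Ce^{-cN}$ of a polynomial of degree $N$ on $[-T,T]$. Indeed, Bernstein's estimate on the ellipse of parameter $e^s$ bounds the error by $C_se^{N(q\sinh s-s)}$, and we take $s$ small.

Let $N=\lfloor k/2\rfloor-1$, $N_1=\lfloor a^2N\rfloor$ and $N_2=N-N_1$. For $\xi\neq0$ write $\xi\cdot x/2=\tau t$, where

$$t=\frac{q\,\xi\cdot x}{\sqrt2\,\|\xi\|^*},\qquad\tau=\frac{\|\xi\|^*}{\sqrt2\,q}\le q\sqrt{2N_1}+\frac{qN_2}{a\sqrt k}.$$

The inequality holds for large $k$. Split $\tau$ in proportion to the two summands. Apply (i) to the first part and (ii), with $T=a\sqrt k$, to the second; for $a=1$ there is no second part. The product is a complex polynomial $u_\xi$ of degree at most $N$, and we put $u_0=1$. For some $0<c_0<a^2$,

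$$|u_\xi(x)-e^{i\xi\cdot x/2}|\le e^{-c_0k+q^2\|x\|^2/4}.\tag{5.2}$$

This holds for all $x$ if $a=1$, and for $\|x\|\le a\sigma$ if $a<1$.

Now define

$$p=\operatorname{Re}\int u_\xi^2\,d\alpha,\qquad V=\int(|u_\xi|^2-1)\,d|\alpha|,\qquad g=p+\Lambda V\in P_k .$$

Wherever (5.2) holds,

$$|g-F|\le r(x)\equiv3M(1+|\Lambda|)\,e^{-c_0k+q^2\|x\|^2/2}.$$

On the other hand $|p|\le V+M$ everywhere. Hence, whenever $y\Lambda>1$,

$$yg\ge(|\Lambda|-1)(V+M)-M|\Lambda|\ge-M|\Lambda| .$$

We may therefore take $Q=r$ if $y\Lambda\le1$ or $\|x\|^2\le c_0k$, and $Q=1+M|\Lambda|$ otherwise.

It remains to bound $E_\rho Q$. On $y\Lambda\le1$ the density of $\rho$ is at most $e\cdot m$, and $\int rm$ is exponentially small because $q<1$. On $\|x\|^2\le c_0k$ the function $r$ is itself exponentially small. The remaining contribution is a Gaussian tail beyond radius $\sqrt{c_0k}$. □

### 5.3 The error and the shape of the minimizers

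We now have:

**Theorem 5.5:** *In both models $\sigma^2e_{\rm alg}(k)\to A$, with $A$ given by (2.3). That is,*

$$e_{\rm alg}(k)=\frac{A+o(1)}{2k}\quad\text{(Gaussian model)},\qquad e_{\rm alg}(k)=\frac{A+o(1)}{k^2}\quad\text{(compact model)}.$$

**Proof:** Since $R(g_k)\le R(0)=1$, Proposition 4.3 gives the lower bound. For the upper bound, apply Lemma 5.2 with $\lambda=\sigma$. Then apply Lemma 5.3, or Lemma 5.4 with $a=1$ and $\kappa=1-\epsilon$. Since $L$ is Lipschitz in $g$, we get $\limsup\sigma^2e_{\rm alg}(k)\le A_\epsilon$. Let $\epsilon\to0$. □

**Theorem 5.6:** *Let $p_k\in P_k$ satisfy $\sigma^2\mathcal E(p_k)\to A$, and put*

$$W_k(x)=H\Big(\frac{\sigma w(x)}{2\pi\|\nabla w(x)\|_x^*}\Big).$$

*(a) For every compact $Y\subset\{x\in\operatorname{int}X:\nabla w\ne0\}$, we have $\int_Y|p_k-W_k|=o(1/\sigma)$.*

*(b) The misclassification probability of $\operatorname{sgn}p_k$ exceeds the Bayes error by $o(\sigma^{-2})$.*

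The transition layer has width of order $1/\sigma$, so (a) determines its shape.

**Proof:** (a) Fix $s>0$ and let $Y_s=Y\cap\{|w|\le s/\sigma\}$. Let $\Gamma_1\Subset\Gamma$ be a relatively open neighborhood of $Y\cap\Gamma$. We use the proof of Proposition 4.3, with $U=X$ and $\Gamma_0\supset\Gamma_1$.

For large $k$, the set $Y_s$ is covered by the points $x+thv/\sigma$ with $x\in\Gamma_1$ and $|t|\le T$, where $T$ depends only on $s$ and $\Gamma_1$. At these points $W_k\to H(t/(1+\epsilon))$ uniformly. By (4.3) and (4.4),

$$\begin{aligned}\limsup\sigma\int_{Y_s}|\bar p_k-W_k|&\le C\epsilon+C\limsup\int_{\Gamma_1}D_T(G_{k,x})\,d\omega\\&\le C\epsilon+\frac C\gamma\Big(A-\frac{(1-6\gamma\eta)A(\Gamma_0)}{(1+\epsilon)^2}\Big).\end{aligned}$$

Here $C$ does not depend on $\epsilon$, $\eta$ or $\Gamma_0$. Let $\epsilon\to0$ and $\Gamma_0\uparrow\Gamma$, and then $\eta\to0$. This shows that the left side is zero.

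Outside the layer, (2.2) and the decay of $1-H$ give

$$\sigma\int_{Y\setminus Y_s}\big(|\bar p_k-g_0|+|W_k-g_0|\big)\le C/s\qquad(s\ge1).$$

Also $\int_Y|p_k-\bar p_k|=O(\sigma^{-2})$ by (2.2). Letting $s\to\infty$ proves (a).

(b) The excess is at most $\int_{M_k}|w|$, where $M_k=\{wp_k\le0\}$. Given $\eta>0$, part (a) and the coarea formula let us choose $Y$ and $s$ with

$$\liminf\sigma^2\int_{Y_s}(|w|-w\bar p_k)\ge A-\eta .$$

Hence $\int_{M_k\setminus Y_s}|w|\le\mathcal E(p_k;X\setminus Y_s)\le(\eta+o(1))\sigma^{-2}$. Since $H(t)/t$ is continuous and positive, on $M_k\cap Y_s$ we have $\sigma|w|\le C|W_k|\le C|p_k-W_k|$. By (a), this set contributes $o(\sigma^{-2})$. □

## 6. Scaling of degree with information

### 6.1 The threshold

Let $\widehat\rho$ be the empirical distribution of $n$ independent examples. Let $\widehat g$ be any measurably chosen minimizer of the empirical risk $R_{\widehat\rho}$ in $P_k$. Minimizers exist, since the problem is a linear program bounded below.

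We use a standard inequality for VC classes (van der Vaart and Wellner, 1996, Sections 2.6 and 2.14). Suppose that the members of a class $\mathcal F$ have the form $\varphi\circ u$, where $\varphi$ is fixed, continuous and monotone, and $u$ lies in a vector space of dimension $D$. If they are all bounded in absolute value by a function $U$, then

$$E\sup_{f\in\mathcal F}|E_{\widehat\rho}f-E_\rho f|\le C\sqrt{D\,E_\rho U^2/n}.\tag{6.1}$$

In each application below, $D=O(k^d)$.

**Theorem 6.1:** *Consider the Gaussian model with $A>0$, and let $k=k(n)\to\infty$.*

*(a) There is a $c_\rho>0$ such that, if $\limsup k/\ln n<c_\rho$, then $2k\,\mathcal E(\widehat g)\to A$ in probability. If $\Sigma_1=\Sigma_2$, we can take $c_\rho=1$.*

*(b) If $\liminf k/\ln n>1$ and $k=o(n^{1/(5d+2)})$, then $R(\widehat g)\to\infty$ in probability.*

**Proof:** (a) Define

$$Z_n=\sup_{g\in P_k}\frac{|R_{\widehat\rho}(g)-R(g)|}{R(g)},\qquad U(x)=\sup_{g\in P_k}\frac{1+|g(x)|}{R(g)} .$$

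Note that $R(g)\ge R(g_0)>0$. Since $(1-Z_n)R(\widehat g)\le(1+Z_n)R(g_k)$, it suffices by Theorem 5.5 to show $EZ_n=o(1/k)$.

Apply (4.2) on $|x|\le\sqrt k$ and Chebyshev's bound outside. This gives $U\le e^{Ck+2\sqrt k|x|}$, so $E_\rho U^2\le e^{C'k}$. By (6.1) we may take $c_\rho=1/C'$.

If the covariances are equal, change coordinates so that both are the identity. Fix $\eta>0$ with $(1+\eta)^2\limsup k/\ln n<1$. By (4.2),

$$E_\rho\big[U^2;\,|x|\le(1+\eta)\sigma\big]\le e^{(1+\eta)^2k+O(\sqrt k)} .$$

By (6.1), this ball contributes $O(e^{-ck})$ to $EZ_n$. For the exterior, apply (4.2) and Lemma 4.1 on lines through the origin. For any fixed $s>1$ we get

$$U(x)\le C_sk^{3d}\exp\big(\tfrac12s^2|x|^2-\tfrac12(|x|-\sigma)^2\big)\qquad(|x|\ge\sigma).$$

Take $s^2<1+\eta^2/(1+\eta)^2$. On $|x|>(1+\eta)\sigma$ the exponent is then at most $(1-c)|x|^2/2$. So the exterior contributes at most $2E_\rho[U;\,|x|>(1+\eta)\sigma]=O(e^{-c'k})$.

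(b) We first construct a polynomial with small empirical risk. Choose $a<1$ with $a^2\liminf k/\ln n>1$, and then $1<\kappa<(a+a^{-1})/2$. Choose $\epsilon$ so that $A'\equiv A_\epsilon/\kappa^2<A$. Since

$$\rho(\mathcal T_a)\le e^{-a^2k+O(\sqrt k)}=o(1/n),$$

with probability tending to one no example lies in $\mathcal T_a$.

Apply Lemma 5.2 with $\lambda=\kappa\sigma$, and then Lemma 5.4. The resulting $g\in P_k$ does not depend on the sample, and $R_{\widehat\rho}(g)\le R_{\widehat\rho}(F)+o_P(1/k)$. Since $|F|\le1$ and $n^{-1/2}=o(1/k)$, we conclude that

$$R_{\widehat\rho}(\widehat g)-R_{\widehat\rho}(g_0)\le\big(A'+o_P(1)\big)\sigma^{-2}.\tag{6.2}$$

Next we transfer this bound to the true risk on a fixed open ball $B$, chosen with $A(B)>A'$. By (2.1), every $g\in P_k$ satisfies

$$R_{\widehat\rho}(g)-R_{\widehat\rho}(g_0)\ge E_{\widehat\rho}\big[y(g_0-\bar g)\big]+E_{\widehat\rho}\big[1_B(-yg-1)_+\big].\tag{6.3}$$

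The functions $y\bar g$ and $1_B(-yg-1)_+/(1+\sup_B|g|)$ are bounded by $1$. By (6.1), the right side of (6.3) is therefore at least

$$\mathcal E(g;B)-\big(1+\sup_B|g|\big)\,O_P\big(\sqrt{k^d/n}\big),$$

uniformly in $g$. By (4.1) and (2.2), $1+\sup_B|g|\le Ck^{2d}(1+\mathcal E(g;B))$. Our assumption on $k$ gives $k^{5d/2}n^{-1/2}=o(1/k)$. Combining these facts with (6.2),

$$\sigma^2\mathcal E(\widehat g;B)\le A'+o_P(1).$$

Suppose that for some $M$ the event $R(\widehat g)\le M$ had probability bounded away from zero along a subsequence. We could then select one sample for each such $n$ so as to obtain polynomials $p_k$ with $R(p_k)\le M$ and $\limsup\sigma^2\mathcal E(p_k;B)<A(B)$. This contradicts Proposition 4.3. □

**Corollary 6.2:** *Suppose $\Sigma_1=\Sigma_2$ and $\mu_1\ne\mu_2$, and let $\eta>0$. For every scaling $k(n)=o(n^{1/(5d+2)})$, with probability tending to one,*

$$\mathcal E(\widehat g)\ge(1-\eta)\frac{A}{2\ln n}.$$

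*For a suitable such scaling, $\mathcal E(\widehat g)\le(1+\eta)A/(2\ln n)$ with probability tending to one. Within these scalings, the number of examples needed for error $\epsilon$ is thus $\exp\big((A+o(1))/(2\epsilon)\big)$.*

**Proof:** Where $k\le(1+\eta/2)\ln n$, use Theorem 5.5 and the monotonicity of $e_{\rm alg}$. For the other $n$, use Theorem 6.1(b). For the upper bound, take $k=\lfloor\ln n/(1+\eta/2)\rfloor$ in Theorem 6.1(a). □

**Scope:** The divergence concerns the unclipped hinge risk, which is the error criterion in Kon (2012). The classifier $\operatorname{sgn}\widehat g$ remains consistent in case (b), since (6.2) and (6.3) show that clipping $\widehat g$ gives excess risk $O_P(1/k)$. We have not determined the behavior between $c_\rho\ln n$ and $\ln n$ for unequal covariances. We also make no claim about degrees beyond the range in (b).

### 6.2 Examples

**Common covariance:** Let $\beta_1=\beta_2=1/2$. Let $D>0$ be the Mahalanobis distance between the means, and $\phi$ the standard normal density. In whitened coordinates $b=1$ and $\int_\Gamma|\nabla w|\,dS=\frac12D\phi(D/2)$. In every dimension, therefore,

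$$e_{\rm alg}(k)\sim\frac{\pi^2D\,\phi(D/2)}{6k}.$$

**Unequal covariances:** We have $b^2=\max_v(2\nu\cdot v-\|v\|^2)$. Applying the minimax theorem gives

$$\lim_{k\to\infty}k\,e_{\rm alg}(k)=\frac{\pi^2}3\int_\Gamma|\nabla w|\,\min_{0\le t\le1}\nu^T\big(t\Sigma_1^{-1}+(1-t)\Sigma_2^{-1}\big)^{-1}\nu\;dS .$$

If $\Sigma_2\le\Sigma_1$, the minimum is $\nu^T\Sigma_2\nu$. The resolution of the SVM is then set by the *narrower* class, although the tails of the data are those of the wider one. This is due to the one-sidedness of the hinge loss used in Lemma 5.4.

**Densities on a ball:** For $X=\{|x|\le r\}$ we have $b^2=r^2-(x\cdot\nu)^2$, so

$$\lim_{k\to\infty}k^2e_{\rm alg}(k)=\frac{2\pi^2}3\int_\Gamma\big(r^2-(x\cdot\nu)^2\big)|\nabla w|\,dS .$$

Thus one regular point on the Bayes boundary forces an error of order $k^{-2}$, even when the densities are analytic.
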